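\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\DeclareMathOperator{\val}{Val}
\DeclareMathOperator{\opt}{OPT}
\newcommand{\MEFA}{{\normalfont\scshape Maximum Envy-Free Assignment}}
\newcommand{\MBB}{{\normalfont\scshape Maximum Balanced Biclique}}

\title{\bf On the Inapproximability of Envy-Free House Allocation:\\ Two Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kamiyama, Manurangsi, and Suksompong proved that, under the Small Set Expansion Hypothesis, the maximum number of envy-free agents in a house allocation instance with $n$ agents is hard to approximate within $n^{1-\gamma}$ for every constant $\gamma>0$.
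We obtain this bound by a short reduction from independent set, which needs only $\mathrm{P}\ne\mathrm{NP}$ and works even for strict preferences.
We also give a short proof of their reduction from balanced biclique, and lower its loss in the approximation ratio from $2(1+\varepsilon)$ to $2$.
\end{abstract}

\section{Introduction}

In \emph{house allocation}, each of $n$ agents must be given one of $m\ge n$ houses, and no house may be given twice \citep{HZ79}.
An agent is \emph{envy-free} if she likes her house at least as much as every other occupied house.
Vacant houses cause no envy, so much depends on which houses are left vacant.

\citet{GSV19} showed how to decide in polynomial time whether all agents can be made envy-free.
\citet{KMS21} studied the problem of making as many agents envy-free as possible.
Their main theorem converts an $f(n)$-approximation for this problem into a $2(1+\varepsilon)f(N)$-approximation for \MBB{} on graphs with $N$ left vertices.
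Combining it with a result of \citet{Man17}, they obtained hardness of approximation within $n^{1-\gamma}$ under the Small Set Expansion Hypothesis.
\citet{MMS24} gave a proof for weak rankings that also starts from bicliques, with the same loss and the same hypothesis.
This route needs an assumption beyond $\mathrm{P}\ne\mathrm{NP}$ because the biclique problem is not known to be NP-hard to approximate \citep{Man26}.

In this note, we reprove both the hardness bound and the conversion, each in a stronger form.
First, we show that bicliques can be bypassed: a direct reduction from independent set makes $n^{1-\gamma}$-approximation NP-hard for every constant $\gamma>0$ (Theorem~\ref{thm:main}).
The reduction is analyzed by counting three kinds of envy-free agents.
The only outside result we use is the standard hardness of independent set, in place of the conditional hardness of biclique.
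Second, we prove the conversion with ratio $2f(N)$, using no outside result (Theorem~\ref{thm:biclique}).
The original proof has a case analysis for the dummy houses, and a brute-force search with an error estimate to absorb a rounding loss.
We need neither.
The two proofs are independent of each other, and both rest on one observation about a single form of utility function.

Several ideas are borrowed.
The common numbering of the houses, the use of spare houses, and the extraction of a biclique by splitting the envy-free agents into two halves come from \citet{KMS21}.
The use of a disjunctive graph power to make an additive error negligible is due to \citet{CLN13}, who proved in this way that induced and semi-induced matchings are hard to approximate.
The count in Lemma~\ref{lem:reduction} is a direct version of their subadditivity argument, adapted to envy.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$.
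An instance consists of a set $A$ of $n$ agents, a set $H$ of $m\ge n$ houses, and utilities $u_a(h)\ge 0$ for $a\in A$ and $h\in H$.
Preferences are \emph{strict} if every $u_a$ is injective.
An \emph{assignment} is an injection $\phi\colon A\to H$.
Agent $a$ \emph{holds} $\phi(a)$, and the houses in $\phi(A)$ are \emph{occupied}.
She is \emph{envy-free} if $u_a(\phi(a))\ge u_a(h)$ for every occupied house $h$.
\MEFA{} asks to maximize the number $\val(\phi)$ of envy-free agents, and $\opt$ denotes the maximum.
For $f(n)\ge 1$, an $f(n)$-approximation algorithm returns an assignment with $\val(\phi)\ge \opt/f(n)$.

To describe an instance, we number the houses so that $H=[m]$, say which houses each agent \emph{wants}, and set
\begin{equation}\label{eq:utility}
u_a(h)=
\begin{cases}
h & \text{if $a$ wants $h$};\\
0 & \text{otherwise}.
\end{cases}
\end{equation}
The words ``higher'' and ``lower'' refer to this numbering.
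The following is immediate from \eqref{eq:utility}.

\begin{observation}\label{obs}
An agent is envy-free if and only if she wants no occupied house or holds the highest occupied house that she wants.
In particular, an envy-free agent wants no occupied house higher than her own, so two envy-free agents cannot each want the other's house.
\end{observation}

Graphs are simple, and $\alpha(G)$ is the size of a largest independent set in $G$.
We use the following theorem of \citet[Theorem~1.1]{Zuc07}, which derandomizes a result of \citet{Has99}.
We take it in its usual gap form, as stated for example by \citet[Theorem~5]{Bon26}.

\begin{theorem}[Zuckerman]\label{thm:zuckerman}
For every constant $\delta\in(0,1/2)$, it is NP-hard to distinguish $N$-vertex graphs $G$ with $\alpha(G)\ge N^{1-\delta}$ from those with $\alpha(G)\le N^{\delta}$.
\end{theorem}

\section{Envy-Freeness}

We start with the hardness of approximation.

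\begin{theorem}\label{thm:main}
For every constant $\gamma>0$, it is NP-hard to approximate \MEFA{} within a factor of $n^{1-\gamma}$, even when $m=2n$ and preferences are strict.
\end{theorem}

This implies both inapproximability corollaries of \citet{KMS21}: the factor $n^{1-\gamma}$ under the Small Set Expansion Hypothesis, and the factor $n^{\gamma}$ for some $\gamma>0$ under $\mathrm{NP}\nsubseteq\bigcap_{\delta>0}\mathrm{BPTIME}(2^{n^\delta})$, an assumption that entails $\mathrm{P}\neq\mathrm{NP}$.
The theorem comes from the following reduction.

\begin{lemma}[Reduction]\label{lem:reduction}
Fix a positive integer $r$.
From an $N$-vertex graph $G$, one can construct in polynomial time an instance with $n=N^r$ agents, $2n$ houses, and strict preferences such that
\[
\alpha(G)^r\;\le\;\opt\;\le\;\alpha(G)^r+rN+1.
\]
\end{lemma}

We first deduce the theorem from the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
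We may assume $\gamma<1$.
Let $\delta=\gamma/3$ and $r=\lceil 1/\delta\rceil$, and apply the lemma to a graph from Theorem~\ref{thm:zuckerman}.
Graphs of constant size can be handled directly, so assume $N>r+2$.
Then $r+2<N\le n^\delta$.
If $\alpha(G)\ge N^{1-\delta}$, then $\opt\ge n^{1-\delta}$.
If $\alpha(G)\le N^\delta$, then $\opt\le n^\delta+rN+1\le (r+2)n^\delta<n^{2\delta}$.
Since $n^{1-\delta}/n^{2\delta}=n^{1-\gamma}$, an $n^{1-\gamma}$-approximation distinguishes the two cases.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Let $G=(V,E)$.
The agents are the tuples $x=(x_1,\dots,x_r)\in V^r$.
Houses $1,\dots,n$ are \emph{spare}.
Houses $n+1,\dots,2n$ are the \emph{homes} $h_x$, one for each agent $x$, in any order.
Agent $x$ wants the spare houses, her own home, and every home $h_y$ such that $x_iy_i\in E$ for some $i\in[r]$.

For the lower bound, let $I$ be a largest independent set.
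Give each agent in $I^r$ her own home, and give everyone else a spare house.
An agent in $I^r$ wants no occupied home other than her own, and the spare houses are lower, so she is envy-free.

For the upper bound, consider any assignment.
Each agent wants more than $n$ houses and only $n$ houses are vacant, so she wants some occupied house.
By Observation~\ref{obs}, every envy-free agent therefore holds a house that she wants, and no two envy-free agents want each other's houses.
We count the envy-free agents by the house they hold.
\begin{itemize}
\item \emph{A spare house.}
Everyone wants these houses, so there is at most one such agent.
\item \emph{The agent's own home.}
No two such agents $x,y$ have $x_iy_i\in E$, as each would want the other's house.
Thus, for every $i$, the $i$-th coordinates of these agents form an independent set.
So there are at most $\alpha(G)^r$ such agents.
\item \emph{Another agent's home.}
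If $x$ holds $h_y$, choose $i$ with $x_iy_i\in E$ and give $x$ the label $(i,x_i)$.
Two agents with the same label $(i,v)$ would each want the other's house, since both want every home $h_z$ with $vz_i\in E$.
So there are at most $rN$ such agents.
\end{itemize}
Adding the three counts gives the upper bound.

Finally, to make preferences strict, let an agent value house $h$ at $2n+h$ if she wants it, and at $h$ otherwise.
Her favorite occupied house is still the highest one that she wants, so every assignment keeps the same envy-free agents.
\end{proof}

We now turn to \MBB.
Here the input is a bipartite graph $G=(L,R,E)$ with $|L|=N$, and the task is to find a subgraph $K_{k,k}$ with $k$ as large as possible.
The next theorem implies Theorem~3.1 of \citet{KMS21}, which is the same statement with $2(1+\varepsilon)f(N)$ in place of $2f(N)$, for any constant $\varepsilon>0$.

\begin{theorem}\label{thm:biclique}
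Any polynomial-time $f(n)$-approximation algorithm for \MEFA{} yields a polynomial-time $2f(N)$-approximation algorithm for \MBB.
\end{theorem}

\begin{proof}
Assume $E\ne\emptyset$, since otherwise there is nothing to find.
For each $b^*\in L$ and each positive integer $k\le\min\{N,\deg b^*\}$, form the following instance.
The agents are the $N$ vertices of $L$.
The houses are $N-k$ spare houses and, numbered above them, the neighbors of $b^*$.
Agent $b^*$ wants every house.
Every other agent wants exactly the non-spare houses that are not adjacent to her in $G$.

Run the given algorithm on this instance.
Suppose that it makes $t\ge1$ agents envy-free, and let $s=\min\{k,\lceil t/2\rceil\}$.
At least $k$ occupied houses are non-spare, so the set $T$ of the $s$ highest occupied houses consists of neighbors of $b^*$.
At least $t-s$ envy-free agents hold houses outside $T$.
By Observation~\ref{obs}, these agents want no house in $T$, so they differ from $b^*$ and are adjacent to all of $T$.
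Together with $b^*$, they give at least $t-s+1\ge s$ common neighbors of $T$, and hence a $K_{s,s}$.
Output the largest biclique obtained over the at most $N^2$ choices of $(b^*,k)$.

To bound the ratio, consider a choice in which $b^*$ lies in a largest balanced biclique $K_{k,k}$.
Give the right vertices of this biclique to its left vertices, with the highest going to $b^*$, and give the spare houses to the remaining agents.
Then $b^*$ holds the highest occupied house, and the other $k-1$ left vertices of the biclique want no occupied house.
So $\opt\ge k$.
For this choice we get $t\ge k/f(N)$, and therefore $s\ge k/(2f(N))$.
\end{proof}

\section{Concluding Remarks}

We have shown that the $n^{1-\gamma}$ hardness of maximizing the number of envy-free agents follows directly from the hardness of independent set, and that the reduction from balanced biclique needs to lose at most a factor of $2$.
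Our arguments leave two questions unanswered.
\begin{itemize}
\item Both reductions rely on an agent giving different values to all the houses she wants.
They therefore do not address the question of \citet{KMS21} about the best approximation ratio for binary utilities.
\item Can the factor $2$ in Theorem~\ref{thm:biclique} be lowered while keeping the number of agents equal to $N$?
\end{itemize}

\end{document}
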